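# The Cost of Pruning a Deep Network on Its Own Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Net-Trim prunes a trained ReLU network by $\ell_1$ minimization, one layer at a time. Aghasi, Abdi and Romberg proved that it recovers a well-conditioned $s$-sparse neuron, in any layer, from $O(s\log(N/s))$ samples. Their proof needs samples independent of the network, whereas the method is run on the training data. We determine the price of this dependence. For Gaussian inputs and width $N$, the number of samples that guarantees recovery of a well-conditioned neuron, however the network was trained, has order $s\log(eN/s)$ in the first layer, $sN$ in the second, and $\ell^2N^2\log N$ in layer $\ell$ for $3\le\ell\le N$. If every neuron has at most $s$ weights and the spectral norms are bounded, the number is $\min\{s^\ell,sN\}$, up to a logarithmic factor at each fixed depth. The lower bounds hold for every choice of samples. Beyond the first layer, they hold for every method that works from the inputs and outputs of a layer. The main construction uses the Borsuk–Ulam theorem.

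**Keywords:** Network Pruning, Sample Reuse, Uniform Sparse Recovery, Borsuk–Ulam Theorem, Small-Ball Method

## 1 Introduction

A trained neural network can often be made much sparser at little cost in accuracy. A common way to do this is to pass samples through the network, record what enters and leaves each layer, and search for sparse weights that reproduce the record. Net-Trim [1, 2] is a convex method of this kind, and later methods such as SparseGPT [13] follow a similar plan. For a neuron with intercept $b$, recorded inputs $h_p$ and recorded outputs $y_p$, noiseless Net-Trim solves
$$
\operatorname*{minimize}_u\ \|u\|_1\quad\text{subject to}\quad \mathrm{ReLU}(u^\top h_p+b)=y_p,\qquad p=1,\dots,P. \tag{1}
$$

Aghasi, Abdi and Romberg [1, Theorem 4] showed that (1) recovers an $s$-sparse weight vector from $O(s\log(N/s))$ samples, in any layer, if the inputs seen by the active neuron are well conditioned. In that theorem the network is fixed before the samples are drawn. Their experiments prune with the training set, a difference they point out in [1, §6].

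This difference is essential. With fresh samples, their theorem can only return the weights that the neuron already had (Theorem 1 below). For exact pruning to take place under its hypotheses, the weights must have been fitted to the samples. In a trained network the earlier layers have been fitted to them too, so the vectors $h_p$ are no longer independent. We show that the number of samples needed for a guarantee in layer $\ell$ then has order
$$
P_\ell=\begin{cases}s\log(eN/s),&\ell=1,\\ sN,&\ell=2,\\ \ell^2N^2\log N,&3\le \ell\le N.\end{cases} \tag{2}
$$
The compressed sensing rate survives only in the first layer. From the third layer on, the sparsity of the neuron does not help.

**Contributions and relations to previous work.** Theorem 4 establishes (2) with matching upper and lower bounds. Theorems 2 and 3 show that a large loss remains when every layer is sparse, bounded and well conditioned. Section 4.1 gives two further examples: Net-Trim can turn one weight into $\lfloor N/2\rfloor$ weights, and one gradient step creates enough dependence to make it fail. The sample complexity results of [1, 2] concern a fixed network. We know of no earlier bounds for hidden layers that depend on the samples.

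Memorization theorems [7, 8] fit labels on generic or random data with few neurons. Our lower bounds need an exact linear relation among hidden features on an arbitrary data set, while the covariance of those features stays well conditioned. This requirement also excludes the localized bumps used for sampling lower bounds in the uniform norm [5]. Grohs and Trödler [14] obtain sampling results for tanh networks with $D$ parameters from $2D+1$ generic points. In contrast, (2) can lie well below or above the parameter count. Egashira et al. [10] show experimentally that a model can be prepared so that pruning changes its behavior.

Several of our tools are standard. The Borsuk–Ulam theorem is a classical source of lower bounds for widths [9], and we combine it with a dimension count familiar from low-rank recovery [11]. The upper bounds use the small-ball method [15, 17], layerwise contraction [4] and the VC bound of [3]. The lower bound for $\ell=1$ follows from [12], and the factor $\ell^2$ in the lower bound follows from [18]. The main new constructions are the twin neurons of Theorem 2 and the third-layer example in Section 6.4.2.

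**Notation.** We write $t^+=\mathrm{ReLU}(t)=\max(t,0)$, applied entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. As in [1], $\|Z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|Z|^q)^{1/q}$, and for a random vector we take the supremum over unit marginals. Throughout, $N$ exceeds an absolute constant. The positive constants $c,C$ depend only on the constant $K$ of Definition 1, unless a subscript indicates otherwise.

**Outline.** Section 2 describes the model. Section 3 explains why reuse matters and states the main construction. Section 4 gives the sample complexity bounds, and Section 5 discusses their scope. All proofs are in Section 6.

## 2 Network Model and Regular Neurons

The network input is $x\in\mathbb R^N$, and a fresh input has law $\mathcal N(0,I)$. The layers are
$$
h^{(0)}(x)=x,\qquad h^{(j)}(x)=\big(W_j^\top h^{(j-1)}(x)+b_j\big)^+,
$$
each with at most $N$ neurons. The *fan-in* of a layer is the largest number of nonzero entries in a column of $W_j$. A *neuron of layer $\ell$* is a triple $(h,w,b)$ with $h=h^{(\ell-1)}$, so it includes the layers that feed it.

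Its *response* on samples $X=(x_1,\dots,x_P)$ is $y_p=(w^\top h(x_p)+b)^+$. With $\Omega=\{p:y_p>0\}$, the Net-Trim program is
$$
\operatorname*{minimize}_u\ \|u\|_1\quad\text{subject to}\quad
\begin{cases}\sum_{p\in\Omega}\big(u^\top h(x_p)+b-y_p\big)^2\le\epsilon^2,\\ u^\top h(x_p)+b\le0\quad(p\notin\Omega).\end{cases} \tag{3}
$$
The neuron is *recovered* if $w$ is the unique solution for $\epsilon=0$. We keep the intercept at its trained value; the case $b=0$ is the compact model of [1]. The competing weights in Theorems 2 and 4 use the true intercept, so recovery also fails there if the intercept is refitted, with or without a penalty.

Following [1], the *virtual input* of the neuron is $\upsilon=h(x)1_{w^\top h(x)+b>0}$, for a fresh $x$. Fix $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant.

**Definition 1 (regular neuron).** A neuron is *regular* if

- (R1) $\lambda_{\min}(\operatorname{cov}\upsilon)\ge K^{-2}$;
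- (R2) $\|\upsilon-\mathbb E\upsilon\|_{\psi_2}\le K$;
- (R3) $\mathbb P\{0<w^\top h(x)+b\le t\|w\|\}\le Kt$ for all $t>0$.

Conditions (R1) and (R2) are those under which [1] obtains the rate $s\log(N/s)$. Condition (R3) prevents the output from accumulating just above zero, and imposing it strengthens the lower bounds. It is automatic in the first layer. Otherwise it is used only in Theorem 3(b) and the upper bound for $\ell=2$ in Theorem 4. By [1, §4.1], every first-layer neuron with $w\ne0$ and $b=0$ is regular.

## 3 Pruning with Reused Samples

### 3.1 Fresh Samples Leave Nothing to Prune

Theorem 4 of [1] assumes that some $s$-sparse vector has the same response as the trained vector $w_0$. With fresh samples, this forces $w_0$ itself to be sparse.

**Theorem 1.** *Fix a regular neuron $(h,w_0,b)$, and then draw $P\ge Cs\log(eN/s)$ independent Gaussian samples. With probability at least $1-e^{-cP}$, no $s$-sparse vector different from $w_0$ has the same response.*

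We therefore let the network depend on the samples. A guarantee that holds for every training procedure takes the following form.

**Definition 2 (universal samples).** The samples $X$ are *universal* for a class of neurons if Net-Trim recovers every member of the class from $X$.

Program (3) sees the trained weights only through their response. If $X$ is universal and a dense $w_0$ has the same response as a sparse member $(h,w^*,b)$ of the class, Net-Trim therefore prunes $w_0$ to $w^*$.

### 3.2 Twin Neurons

Every small sample set confuses two different neurons in some sparse, well-conditioned network.

**Theorem 2 (twin neurons).** *Let $\ell\ge2$, $2\le k\le N$ and $1\le s\le N$. Let $X$ consist of any*
$$
P<\tfrac1{72}\min\{sk^{\ell-1},Nk\}
$$
*points of $\mathbb R^N$. There are $\ell-1$ layers with output $h$, and $s$-sparse vectors $w^*,w'$ with disjoint supports and $\|w^*\|=1$, with the following properties.*

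*(a) The layers have fan-in at most $k$, and all their neurons are regular. Moreover $\|W_1\|\le3$, and $W_2,\dots,W_{\ell-1}$ have orthonormal columns.*

*(b) The neurons $(h,w^*,1)$ and $(h,w',1)$ are regular and have the same response on $X$, while $\|w'\|_1=\frac12\|w^*\|_1$.*

*(c) Let $\hat w$ be $w'$, or any solution of (3) for this response and any $\epsilon\ge0$. Then $\|\hat w-w^*\|\ge1/12$, and for a fresh input*
$$
\mathbb P\Big\{\big|(\hat w^\top h(x)+1)^+-(w^{*\top}h(x)+1)^+\big|\ge c\Big\}\ge c .
$$

A method that is given the earlier layers, the samples and the response cannot tell the twins apart. For one of them, it makes a constant error on a constant fraction of fresh inputs.

When $k=s$, every neuron in the network is $s$-sparse and regular, which is the intended setting of [1]. By that paper and a union bound, $O(s\log(eN/s)+\log(\ell N))$ fresh samples recover the whole network. A guarantee for reused samples requires $\min\{s^\ell,sN\}/72$. For $s=2$ and $\ell=\lceil\log_2N\rceil+1$, these numbers are $O(\log N)$ and $N/36$.

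## 4 Sample Complexity Bounds for Universal Pruning

We first show that Theorem 2 is nearly tight.

**Theorem 3.** *Let $1\le k,s,\ell\le N$. With probability at least $1-e^{-cP}$, a set of $P$ independent Gaussian samples is universal for the $s$-sparse regular neurons of layer $\ell$ in each of the following cases.*

*(a) The earlier layers have fan-in at most $k$, and $P\ge C\ell^2Nk\log N$.*

*(b) $\ell\ge2$, the earlier layers have fan-in at most $k$ and columns of norm at most $R$, and $P\ge C_{\ell,R}\,sk^{\ell-1}\log(eN/k)$.*

*(c) $\ell=1$ and $P\ge Cs\log(eN/s)$.*

Consider networks of fixed depth, fan-in $k\ge2$ and spectral norms at most 3. By Theorems 2 and 3, the smallest universal set has size $\min\{sk^{\ell-1},Nk\}$, up to a factor $O(\log N)$. When the earlier layers are unrestricted, we can determine the order exactly.

**Theorem 4.** *Let $2\le s\le N$ and $1\le\ell\le N$, and let $P_\ell$ be as in (2). For the class of all $s$-sparse regular neurons of layer $\ell$:*

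*(a) $P\ge CP_\ell$ independent Gaussian samples are universal with probability at least $1-e^{-cP}$.*

*(b) No set of $P\le cP_\ell$ samples is universal. If $\ell\ge2$, then for every such set there are two members of the class with the same $h$, the same intercept and the same response, whose weight vectors are at distance at least 1.*

### 4.1 Two Failures on Gaussian Samples

In Theorem 2 the competing vector is also sparse. The next example shows that Net-Trim can destroy sparsity even when the sparsest solution is unique and correct.

**Proposition 1.** *Let $q=\lfloor N/2\rfloor$, and draw $P$ Gaussian samples with $2N\le P<q^2/72$. With probability at least $1-e^{-P/16}$, there is a regular third-layer neuron with $\|W_1\|,\|W_2\|\le3$ and one nonzero weight, such that for $\epsilon=0$ its weight vector is the unique sparsest feasible point of (3), while the unique solution of (3) has $q$ nonzero entries.*

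The proof of Theorem 2 is not constructive. At a logarithmic cost, a failure in the third layer can be produced by one gradient step. The mechanism is the one-step memorization of Daniely [8]. Let $M=\lfloor N/4\rfloor$, let $g,z\in\mathbb R^M$ be disjoint blocks of coordinates of $x$, and set
$$
D_V(x)=\frac1{\sqrt M}\sum_{j=1}^M\big(|g_j+v_j^\top z|-|g_j-v_j^\top z|\big).
$$
This is a combination of $4M$ first-layer neurons with tied weights, so $D_V^+$ is a second-layer output.

**Proposition 2.** *Draw $P$ Gaussian samples with $N\le P\le cN^2/\log N$. Starting from $V=0$, take one gradient step of size $1/(4\sqrt P)$ on the loss $\sum_p(D_V(x_p)+1)^2$. With probability at least $1-1/N$, the neuron $(D_V^+,1,1)$ is regular and Net-Trim sets its weight to zero.*

## 5 Concluding Remarks

In the first two layers there is a range of sample sizes in which Net-Trim is guaranteed to work and has something to remove. In the first layer it is $Cs\log(eN/s)\le P<N$. In the second it contains $CsN\le P<N^2/72$. Indeed, the proof of Theorem 2, with sparsity and fan-in $N$, gives a vector with $\Omega(N)$ nonzero entries that annihilates all the $h(x_p)$. Adding it to a nonnegative $s$-sparse unit vector gives a dense neuron with intercept 1, which Net-Trim prunes back by Theorem 4(a). From the third layer on, $CP_\ell$ Gaussian samples already reduce the feasible set to a single point (Section 6.3.1).

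Our lower bounds concern the worst case over training procedures, and the architecture and loss in Proposition 2 were chosen for the purpose. They do not show that typical training causes failure. They show that a guarantee at the rate $s\log(N/s)$ on training data needs a further assumption, for instance on the training procedure. Sparsity, bounded norms and the conditions of [1] in every layer are not enough.

The examples that supply the factor $\ell^2\log N$ in Theorem 4 use large weights. For bounded weights we have not closed the logarithmic gap between Theorems 2 and 3, nor determined the dependence on depth once $sk^{\ell-2}>N$.

## 6 Proofs

We begin with three facts that are used repeatedly. Put $\xi=1/(2K)$ and $\delta=\xi^8/2$.

**Lemma 1.** *Under (R1) and (R2), $\mathbb P\{|v^\top\upsilon|\ge\xi\}\ge\delta$ for every unit vector $v$.*

*Proof.* Let $\Delta$ be the difference of two independent copies of $v^\top\upsilon$. Then $\mathbb E\Delta^2\ge2K^{-2}$ and $\mathbb E\Delta^4\le(4K)^4$. The Paley–Zygmund inequality gives $\mathbb P\{|\Delta|\ge1/K\}\ge(2K)^{-8}$. On that event, one of the two copies has magnitude at least $\xi$. $\square$

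Second, call a neuron *positive* if $h\ge0$, $w\ge0$, $\|w\|\le1$ and $b\ge1$. Its pre-activation is always at least 1, so $\upsilon=h(x)$ and (R3) holds. If $h$ is $L$-Lipschitz, Gaussian concentration gives $\|h-\mathbb Eh\|_{\psi_2}\le CL$. All constants used below to verify regularity are absolute, and they determine $K_0$.

Third, if $D$ is a symmetric random variable and $\theta\ge0$, then
$$
\operatorname{Var}\big((D+\theta)^+\big)\ge\operatorname{Var}(D^+)\ge\tfrac14\operatorname{Var}D. \tag{4}
$$
The first inequality holds because $D^+$ is a 1-Lipschitz function of $(D+\theta)^+$. The second follows from $D=D^+-(-D)^+$.

### 6.1 Proof of Theorem 1

Let $\upsilon_p$ be the virtual inputs of $(h,w_0,b)$ at the samples. If $w$ has the same response as $w_0$, then $w-w_0$ is orthogonal to every $\upsilon_p$.

Fix a support $S$ of size at most $s$. Let $E_p$ be the subspace of $\operatorname{span}(w_0,\ e_i:i\in S)$ orthogonal to $\upsilon_1,\dots,\upsilon_p$. As long as $E_p\ne\{0\}$, Lemma 1 shows that the next sample lowers its dimension with conditional probability at least $\delta$. Since $\dim E_0\le s+1$,
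$$
\mathbb P\{E_P\ne\{0\}\}\le\mathbb P\{\mathrm{Bin}(P,\delta)\le s\}\le e^{-\delta P/8}
$$
when $P\ge2s/\delta$. A union bound over at most $(eN/s)^s$ supports finishes the proof. $\square$

### 6.2 Proof of Theorem 2

Set
$$
n=\lfloor k/2\rfloor,\quad M_0=\min\{sk^{\ell-2},\lfloor N/2\rfloor\},\quad m=\min\{n,M_0\},\quad B=\lfloor M_0/m\rfloor,\quad M=Bm.
$$
Then $M_0/2\le M\le M_0$ and $n\ge k/3$, so the hypothesis gives $P<Mn/4$. Also $M+Bn\le N$: the sum equals $2M$ if $m=n$, and otherwise $B=1$ and it is at most $2n$. We may therefore choose disjoint blocks of coordinates $g\in\mathbb R^M$ and $z\in\mathbb R^{Bn}$ of $x$.

#### 6.2.1 An Exact Relation on the Samples

Let $\mathcal V$ be the space of block-diagonal $Bn\times M$ matrices with $B$ blocks of size $n\times m$. The matrices whose blocks have ranks $r_1,\dots,r_B$ form a manifold of codimension $\sum_i(n-r_i)(m-r_i)$ in $\mathcal V$. If $\sum_ir_i\le M/2$, then $n\ge m$ and Cauchy–Schwarz give
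$$
\sum_i(n-r_i)(m-r_i)\ge\frac nm\sum_i(m-r_i)^2\ge\frac n{mB}\Big(\frac M2\Big)^2=\frac{Mn}4>P.
$$
So the matrices of rank at most $M/2$ form an algebraic cone of codimension at least $P+1$. A generic subspace $E\subset\mathcal V$ of dimension $P+1$ meets this cone only at zero. Fix such an $E$. By compactness, the $\lceil M/2\rceil$-th singular value is at least some $\tau>0$ on its unit sphere.

For $V$ on that sphere, define
$$
U=V\,\phi(V^\top V),\qquad \phi(t)=1/\max\{\tau,\sqrt t\}.
$$
The map $V\mapsto U$ is continuous and odd, and takes values in $\mathcal V$. It replaces each singular value $\sigma$ by $\min\{\sigma/\tau,1\}$. Hence $\|U\|\le1$ and $\|U\|_F^2\ge M/2$. Let $u_j$ be the columns of $U$, and put
$$
a_j=\big(\|u_j\|^2-\tfrac14\big)^+,\qquad f(x)=(g+U^\top z)^+,\qquad \bar f(x)=(g-U^\top z)^+.
$$
Then
$$
\|a\|_1\ge M/4,\qquad\|a\|\le\sqrt M. \tag{5}
$$

Replacing $V$ by $-V$ preserves $a$ and exchanges $f$ with $\bar f$. Therefore
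$$
V\longmapsto\Big(a^\top\big(f(x_p)-\bar f(x_p)\big)\Big)_{p\le P}
$$
is a continuous odd map from a $P$-dimensional sphere to $\mathbb R^P$. By the Borsuk–Ulam theorem, every such map has a zero. Fix one, so that
$$
a^\top f(x_p)=a^\top\bar f(x_p),\qquad p=1,\dots,P. \tag{6}
$$
Delete from $a,f,\bar f$ the indices with $a_j=0$, and let $J\le M$ be the number that remain. For each remaining index, $\frac12\le\|u_j\|\le1$.

#### 6.2.2 The First Layer

Take $h^{(1)}=(f,2\bar f)$. It has $2J\le N$ neurons and fan-in at most $n+1\le k$. Its neurons have nonzero weights and zero intercepts, so they are regular. By the parallelogram law,
$$
\|W_1^\top x\|^2\le4\big(\|g+U^\top z\|^2+\|g-U^\top z\|^2\big)\le8\|x\|^2.
$$
Thus $\|W_1\|\le3$ and $\|h^{(1)}-\mathbb Eh^{(1)}\|_{\psi_2}\le C$.

For independent standard normal variables $G,G'$, define
$$
Q_\sigma(\alpha,\beta)=\mathbb E\operatorname{Var}\big(\alpha(G+\sigma G')^++2\beta(G-\sigma G')^+\,\big|\,G'\big).
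$$
When $\sigma G'\ne0$, the two functions of $G$ have their kinks at different points, so no nontrivial combination of them is constant. Hence $Q_\sigma$ is positive definite for $\sigma>0$. By continuity and compactness, $Q_\sigma(\alpha,\beta)\ge c_0(\alpha^2+\beta^2)$ for $\sigma\in[\frac12,1]$, with $c_0>0$ absolute.

Given $z$, the pairs $(f_j,\bar f_j)$ are independent. Therefore
$$
\operatorname{Var}(\alpha^\top f+2\beta^\top\bar f)\ge\sum_jQ_{\|u_j\|}(\alpha_j,\beta_j)\ge c_0(\|\alpha\|^2+\|\beta\|^2),
$$
which says that $\operatorname{cov}h^{(1)}\succeq c_0I$.

#### 6.2.3 The Later Layers

The later layers sum the two sides of (6) along two trees. Start with $a^{(1)}=a$, $f^{(1)}=f$ and $\bar f^{(1)}=\bar f$. For $j=2,\dots,\ell-1$, cut $a^{(j-1)}$ into consecutive pieces of length $k$, the last possibly shorter. Let $a^{(j)}$ list the Euclidean norms of the pieces. Let the columns of $A_j$ be the normalized pieces, padded with zeros. Then $A_j$ is nonnegative, its columns are orthonormal and $k$-sparse, and $A_ja^{(j)}=a^{(j-1)}$. Set
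$$
f^{(j)}=A_j^\top f^{(j-1)}+\mathbf 1,\qquad \bar f^{(j)}=A_j^\top\bar f^{(j-1)}+\mathbf 1,\qquad h^{(j)}=(f^{(j)},2\bar f^{(j)}).
$$
This is a ReLU layer with $W_j=\operatorname{diag}(A_j,A_j)$ and intercepts 1 and 2.

The vector $\omega=a^{(\ell-1)}$ has length $r=\lceil J/k^{\ell-2}\rceil\le s$. Define
$$
w^*=(\omega,0)/\|\omega\|,\qquad w'=(0,\omega)/(2\|\omega\|).
$$
The function $a^{(j)\top}(f^{(j)}-\bar f^{(j)})$ does not depend on $j$. By (6), the twins have the same response on $X$.

The twins and all neurons of layers $2,\dots,\ell-1$ are positive. Each of their centered inputs has the form $O^\top(h^{(1)}-\mathbb Eh^{(1)})$, where $O$ has orthonormal columns. So (R1) and (R2) follow from Section 6.2.2. This proves (a) and (b).

#### 6.2.4 The Error on Fresh Inputs

The entries of $\omega$ are the norms of pieces of $a$ of length at most $\kappa=\min\{k^{\ell-2},J\}$, and $r\kappa\le2M$. By (5), $\|\omega\|_1\ge M/(4\sqrt\kappa)$ and $\|\omega\|\le\sqrt M$.

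Since $w'$ is feasible, $\|\hat w\|_1\le\frac12\|w^*\|_1$. Restricting to the support of $w^*$ gives
$$
\|\hat w-w^*\|\ge\frac{\|w^*\|_1}{2\sqrt r}\ge\frac{\sqrt M}{8\sqrt{r\kappa}}\ge\frac1{12}.
$$
By Lemma 1, the two pre-activations differ by at least $\xi/12$ with probability at least $\delta$. Finally, $|\hat t^+-t|\ge\min\{1,|\hat t-t|\}$ whenever $t\ge1$. This proves (c). $\square$

### 6.3 Proof of Theorem 3

Suppose an $s$-sparse neuron $(h,w,b)$ is not recovered. Then some feasible $\hat w\ne w$ has $\|\hat w\|_1\le\|w\|_1$. The unit vector $v=(\hat w-w)/\|\hat w-w\|$ has at least half of its $\ell_1$ norm on the support of $w$, so $\|v\|_1\le2\sqrt s$. By feasibility, no sample lies in
$$
S=\{x:\ w^\top h(x)+b>0,\ v^\top h(x)\ne0\}. \tag{7}
$$
It suffices to show that the samples meet every such set.

#### 6.3.1 Arbitrary Weights

We use two known results.

- The positivity sets of a ReLU architecture with $D$ parameters and $L$ layers have VC dimension $O(DL\log D)$ [3].
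- For a class of VC dimension at most $d$ and $P\ge\max\{d,8/\delta\}$ independent samples, the probability that some member of measure at least $\delta$ contains no sample is at most $2(2eP/d)^d2^{-\delta P/2}$ [6].

By Lemma 1, each set (7) has measure at least $\delta$. It is the positivity set of $\min\{(w^\top h+b)^+,|v^\top h|\}$, which is computed from $h$ by two more ReLU layers and a linear output.

Pad all earlier layers to width $N$ and fix their sparsity pattern. The resulting architecture has $O(\ell Nk)$ parameters, so we may take $d=C\ell^2Nk\log N$. There are at most $N^{\ell Nk}$ patterns, and a union bound proves (a). This argument covers every $v\ne0$, so it also shows that the feasible set is a single point.

#### 6.3.2 The Complexity of Bounded Layers

Let $\varepsilon_p$ be independent random signs. For a function class $\mathcal F$, put
$$
\operatorname{Rad}(\mathcal F)=\frac1{\sqrt P}\,\mathbb E_\varepsilon\sup_{f\in\mathcal F}\Big|\sum_p\varepsilon_pf(x_p)\Big|,\qquad
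\rho(\mathcal F)=1+\max_p\sup_{f\in\mathcal F}|f(x_p)|+\operatorname{Rad}(\mathcal F).
$$
Passing to linear combinations whose coefficients have $\ell_1$ norm at most $r$, where $r\ge1$, multiplies $\rho$ by at most $r$. The next lemma handles the intercepts, which are unbounded.

**Lemma 2.** *Let $\chi$ be $L$-Lipschitz with $L\ge1$, and affine on each of $(-\infty,-1]$ and $[1,\infty)$. Then the class $\{\chi(f+\beta)-\chi(\beta):f\in\mathcal F,\ \beta\in\mathbb R\}$ has $\rho\le4L\rho(\mathcal F)$.*

*Proof.* Let $H=1+\max_p\sup_f|f(x_p)|$. The values at the samples do not change as $\beta$ varies in $[H,\infty)$, or in $(-\infty,-H]$. So we may assume $|\beta|\le H$. These values are at most $L(H-1)$ in magnitude.

Write each function as $[\chi(f+\beta)-\chi(0)]-[\chi(\beta)-\chi(0)]$. By the contraction principle [16, Theorem 4.12], composition with an $L$-Lipschitz function vanishing at zero multiplies $\operatorname{Rad}$ by at most $2L$. The first bracket therefore contributes at most $2L(\operatorname{Rad}(\mathcal F)+H)$, and the second at most $LH$. Adding the terms proves the lemma. $\square$

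Let $\mathcal L_k$ be the class of linear functions with $k$-sparse coefficient vectors of norm at most 1. Its pointwise supremum is 1-Lipschitz and has Gaussian mean at most $C\sqrt{k\log(eN/k)}$. Since $P^{-1/2}\sum_p\varepsilon_px_p$ is standard Gaussian,
$$
\mathbb E\rho(\mathcal L_k)\le C\sqrt{k\log(eN/k)+\log P}.
$$

For (b), assume $R\ge1$. Let $\mathcal G_j$ consist of all functions $h^{(j)}_i(x)-h_i^{(j)}(0)$ arising in the networks allowed there. Each column of weights has $\ell_1$ norm at most $R\sqrt k$. Lemma 2 with $\chi(t)=t^+$ gives
$$
\rho(\mathcal G_1)\le4R\,\rho(\mathcal L_k),\qquad \rho(\mathcal G_j)\le4R\sqrt k\,\rho(\mathcal G_{j-1}).
$$

Let $\mathcal F$ consist of all functions $v^\top(h(x)-h(0))$ with $\|v\|\le1$ and $\|v\|_1\le2\sqrt s$. In case (b), $\rho(\mathcal F)\le2\sqrt s\,\rho(\mathcal G_{\ell-1})$. In case (c), sort $v$ by magnitude and cut it into blocks of length $s$. The norms of the blocks sum to at most 3, so $\rho(\mathcal F)\le3\rho(\mathcal L_s)$.

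Put $\Gamma=sk^{\ell-1}\log(eN/k)$ in case (b), and $\Gamma=s\log(eN/s)$ in case (c). We have $\Gamma\le N^\ell$, and $t\log(eN/t)\ge\log(eN)$ for $1\le t\le N$. Hence, for $P\ge\Gamma$,
$$
\frac{(\mathbb E\rho(\mathcal F))^2}{P}\le C_{\ell,R}\,\frac\Gamma P\Big(1+\log\frac P\Gamma\Big). \tag{8}
$$

#### 6.3.3 Combining the Bounds

The vector $w=0$ is always recovered, so rescale $(w,b)$ to make $\|w\|=1$. Let $\mu=\delta/(2K)$, and define
$$
\chi_1(t)=\min\{1,t^+/\mu\},\qquad\chi_2(t)=\min\{1,|t|/\xi\},
$$
$$
\Psi(x)=\big(\chi_1(w^\top h(x)+b)+\chi_2(v^\top h(x))-1\big)^+.
$$
Then $0\le\Psi\le1$, and $\Psi$ vanishes outside the set (7). Lemma 1 and (R3) give $\mathbb E\Psi\ge\delta-K\mu=\delta/2$.

The arguments of $\chi_1$ and $\chi_2$ are members of $\mathcal F$ plus constants. By Lemma 2 and one more contraction, the class of all $\Psi$ has $\operatorname{Rad}\le C\rho(\mathcal F)$. Symmetrization and (8) give
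$$
\mathbb E\sup_\Psi\Big|\frac1P\sum_p\Psi(x_p)-\mathbb E\Psi\Big|\le\frac\delta8
$$
once $P\ge C_{\ell,R}\Gamma$. By the bounded differences inequality, the supremum is at most $\delta/4$ with probability at least $1-e^{-\delta^2P/32}$. On that event every $\Psi$ is positive at some sample. This proves (b) and (c). $\square$

### 6.4 Proof of Theorem 4

#### 6.4.1 The Upper Bounds and the First Two Layers

For $\ell=1$ and $\ell\ge3$, part (a) follows from Theorem 3(c) and from Theorem 3(a) with $k=N$.

For $\ell=2$, regularity bounds the first-layer weights. Write $h_i=(u^\top x+\beta)^+$. By Lemma 1, $\upsilon_i>0$ with probability at least $\delta$. By (R2) and Chebyshev's inequality, $|\upsilon_i-\mathbb E\upsilon_i|\le2K/\sqrt\delta$ with probability at least $1-\delta/2$. So the Gaussian variable $u^\top x+\beta$ lies in a fixed interval of length $4K/\sqrt\delta$ with probability at least $\delta/2$. This forces $\|u\|\le4K\delta^{-3/2}$. Theorem 3(b) with $k=N$ now gives the bound $CsN$.

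We turn to part (b). For $\ell=2$ it is Theorem 2 with $k=N$.

For $\ell=1$, we use the following result of [12]. If $\ell_1$ minimization recovers every $2t$-sparse vector in $\mathbb R^N$ from $P$ linear measurements, then $P\ge t\log(N/(4t))/\log9$. Every $u$ with $u^\top x_p=w^\top x_p$ for all $p$ is feasible in (3). Universal samples therefore give linear measurements that recover all $s$-sparse vectors. Taking $t=\min\{\lfloor s/2\rfloor,\lfloor N/16\rfloor\}$ proves the claim.

#### 6.4.2 The Third Layer

We show that $P\le cN^2\log N$ samples cannot be universal for any $\ell\ge3$.

Let $M=\lfloor N/6\rfloor$ and $n=\lfloor N/2\rfloor$. Take disjoint blocks of coordinates $g\in\mathbb R^M$ and $z\in\mathbb R^n$. For $U=(u_1,\dots,u_M)$, with each $u_j$ in the unit ball of $\mathbb R^n$, let
$$
A_U=\{x:\ |g_j+u_j^\top z|\ge1/M\text{ for all }j\}.
$$

Draw $U$ and $U'$ independently and uniformly. There are at most $2^P$ subsets of the samples, so $A_U$ and $A_{U'}$ contain the same samples with probability at least $2^{-P}$. The probability that $\|u_j-u_j'\|<4/M$ for at least $M/2$ indices is at most $2^M(4/M)^{nM/2}$. This is smaller than $2^{-P}$ when $P\le cN^2\log N$. We can therefore fix $U,U'$ such that the two sets contain the same samples and at least $M/2$ indices are *far*, meaning $\|u_j-u_j'\|\ge4/M$.

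Now take a fresh input and condition on $z$. Let $I_j,I_j'$ be the open intervals of radius $1/M$ around $-u_j^\top z$ and $-u_j'^\top z$. Each $g_j$ falls in $I_j\cup I_j'$ with probability at most $2/M$, independently. Hence
$$
\mathbb P(A_U\cap A_{U'})\ge(1-2/M)^M\ge\tfrac1{16}.
$$
By considering the disjoint events on which exactly one $g_j$ falls in its union, we also get
$$
\mathbb P(A_{U'}\setminus A_U)\ge\tfrac1{16}\sum_j\mathbb P\{g_j\in I_j\setminus I_j'\}.
$$
For a far index, the inequalities $|u_j^\top z|\le2$ and $|(u_j-u_j')^\top z|\ge2/M$ hold together with probability at least $1-0.25-0.4>1/3$. In that case $I_j\subset[-3,3]$ and $I_j\cap I_j'=\emptyset$. Each far index thus contributes at least $c/M$, and $\mathbb P(A_{U'}\setminus A_U)\ge c$. The same holds with $U$ and $U'$ exchanged.

The vector $(1_{A_U},1_{A_{U'}})$ takes each of the values $(1,1)$, $(1,0)$, $(0,1)$ with probability at least an absolute constant. Its covariance is therefore at least $cI$.

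The tent function $T(t)=(t+1)^+-2t^++(t-1)^+$ is positive on $(-1,1)$ and zero elsewhere. Define
$$
f_U(x)=\Big(1-\lambda\sum_jT\big(M(g_j+u_j^\top z)\big)\Big)^+.
$$
It takes values in $[0,1]$, and at each point it equals $1_{A_U}$ for all sufficiently large $\lambda$. For large $\lambda$, then, $f_U=f_{U'}$ on $X$. By dominated convergence, the covariance of $(f_U,f_{U'})$ is at least $cI/2$.

The map $h=(f_U,2f_{U'})$ is computed by two layers of widths $6M\le N$ and 2. Identity layers carry it to any greater depth. The neurons with intercept 1 and weights $(1,0)$ and $(0,\frac12)$ are positive and regular, and have the same response. The first is not recovered. This proves (b) for $3\le\ell\le34$.

#### 6.4.3 Deep Layers

Let $\ell\ge35$. We use the one-dimensional case of the approximation theorem of Shen, Yang and Zhang [18]. For $N\ge243$ and $L\ge31$, every 1-Lipschitz function on $[0,1]$ is within $C/(N^2L^2\log N)$, uniformly, of a ReLU network of width $N$ with $L$ hidden layers.

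Let
$$
\pi(x)=(e_1^\top x)^+-(e_1^\top x-1)^+,\qquad Z=\{0,\pi(x_1),\dots,\pi(x_P)\},\qquad \eta=\frac1{12(P+1)}.
$$
If $P\le c\ell^2N^2\log N$, there is a network $\phi$ with $\ell-4$ hidden layers that is within $\eta$ of $\operatorname{dist}(\cdot,Z)$ on $[0,1]$. Set
$$
\psi=\phi(\pi(x))/\eta-1,\qquad h=\big(\psi^+-(\psi-1)^+\big)^+.
$$
Then $h$ is computed by $\ell-1$ layers and takes values in $[0,1]$. It vanishes on $X$ and on the half-space $e_1^\top x\le0$. It equals 1 whenever $\operatorname{dist}(\pi(x),Z)\ge3\eta$, which holds for values of $\pi(x)$ in a subset of $[0,1]$ of length at least $1/2$. So $\operatorname{Var}h\ge c$.

The neurons $(h,1,1)$ and $(h,0,1)$ are positive and regular, and have the same response. The first is not recovered. $\square$

### 6.5 Proof of Proposition 1

Apply Theorem 2 to the first $q$ coordinates, with $\ell=2$ and with width, fan-in and sparsity equal to $q$. Let $\tilde h$ be the resulting first layer, and put
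$$
D=(w^*-w')^\top\tilde h=a^\top(f-\bar f)/\|a\|.
$$
This function vanishes on $X$ and has variance at least $c_0$. It changes sign under $z\mapsto-z$, so its law is symmetric.

Let $t\in\mathbb R^q$ be the next $q$ coordinates. Take $(\tilde h,t^+)$ as the first layer, and as the second take
$$
h_0=\Big(D+\frac1{2q}\sum_{i=1}^qt_i^+\Big)^+,\qquad h_i=t_i^+\quad(1\le i\le q).
$$
Both weight matrices have norm at most 3, and the neuron $(h,e_0,1)$ is positive, so (R2) and (R3) hold. For (R1), let $\sigma$ be the standard deviation of $\alpha^\top h$. Conditioning on $t$ and using (4) gives $\sigma\ge c|\alpha_0|$. The triangle inequality gives $\sigma\ge c\|(\alpha_1,\dots,\alpha_q)\|-C|\alpha_0|$. Together these give $\sigma\ge c\|\alpha\|$.

A nontrivial combination of the $t_i^+$ is nonzero with probability at least $1/2$. As in Section 6.1, the features $h_1,\dots,h_q$ are therefore linearly independent on $X$ with probability at least $1-e^{-P/16}$. On $X$ we also have $h_0=\frac1{2q}\sum_{i\ge1}h_i$. The feasible set is thus the line
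$$
\Big\{\Big(1-\theta,\ \frac\theta{2q},\dots,\frac\theta{2q}\Big):\theta\in\mathbb R\Big\}.
$$
Its unique sparsest point is at $\theta=0$. The $\ell_1$ norm $|1-\theta|+|\theta|/2$ is minimized only at $\theta=1$. $\square$

### 6.6 Proof of Proposition 2

Let $\sigma_{pj}=\operatorname{sign}g_{pj}$. The gradient step gives
$$
v_j=-\frac1{\sqrt{PM}}\sum_p\sigma_{pj}z_p.
$$
Let $\operatorname{clip}_r$ be the projection onto $[-r,r]$. For $g\ne0$ we have $|g+t|-|g-t|=2\operatorname{clip}_{|g|}(t\operatorname{sign}g)$.

Each $v_j$ has law $\mathcal N(0,I/M)$, so all $\|v_j\|\ge\frac12$ except with probability $Me^{-cM}$. Fix such a $V$ and take a fresh input. Given $z$, the summands of $D_V$ are independent, symmetric and bounded in magnitude by $2|g_j|$. Their second moments, averaged over $z$, are at least $c$. So $D_V$ is symmetric, $\|D_V\|_{\psi_2}\le C$ and $\operatorname{Var}D_V\ge c$. By (4), the positive neuron $(D_V^+,1,1)$ is regular.

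We now consider the samples. Except with probability $CPe^{-cM}$, every $p$ satisfies
$$
M/2\le\|z_p\|^2\le2M,\qquad\sum_{p'\ne p}(z_{p'}^\top z_p)^2\le4PM.
$$
Condition on such $z_1,\dots,z_P$ and fix $p$. Then $\sigma_{pj}v_j^\top z_p=\zeta_j-\theta$, where
$$
\theta=\frac{\|z_p\|^2}{\sqrt{PM}}\in\Big[\tfrac12\sqrt{M/P},\,1\Big],\qquad
\zeta_j=-\frac1{\sqrt{PM}}\sum_{p'\ne p}\sigma_{pj}\sigma_{p'j}\,z_{p'}^\top z_p.
$$
The variable $\zeta_j$ is symmetric, has variance at most 4, and is independent of $|g_{pj}|$. Hence $\operatorname{clip}_{|g_{pj}|}(\zeta_j)$ has mean zero. Subtracting $\theta$ from its argument never increases it, and lowers it by exactly $\theta$ when $|\zeta_j|\le4$ and $|g_{pj}|\ge5$.

The $M$ variables $\operatorname{clip}_{|g_{pj}|}(\zeta_j-\theta)$ therefore have mean at most $-c\theta$. They are independent and have bounded subgaussian norms, so Hoeffding's inequality gives
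$$
\mathbb P\{D_V(x_p)>0\}\le e^{-cM\theta^2}\le e^{-c'N^2/P}\le N^{-4}.
$$
By a union bound, with probability at least $1-1/N$ the neuron is regular and $D_V^+$ vanishes on every sample. The weight zero is then feasible, and it is the unique solution of (3). $\square$
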